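# Rating through Voting: A Convergence Proof by Rearrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for the iterative voting algorithm of Allahbakhsh and Ignjatovic. Their proof, like the standard analysis of generalized power methods, follows the growth of an objective function. Our proof of termination uses no objective function, derivatives, convexity or compactness. It adds up the steps of the algorithm one voter at a time and applies the rearrangement inequality to that voter's history. It gives an explicit bound on the number of iterations and works for every positive nondecreasing weighting of trust, continuous or not. We also show that the line search which the original proof adds to the algorithm is never needed.

## 1. Introduction

Online rating systems combine the opinions of many people, some of whom are careless or collude to move a score. A common defense is to weight each opinion by the trust placed in its author. Trust must itself be inferred from the opinions, so such systems are usually iterative, and one has to know that the iteration stops.

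In the *Rating-through-Voting* method of Allahbakhsh and Ignjatovic [1], the possible ratings of a product compete in an election. Voters gain trust by choosing credible items, and items gain credibility by being chosen by trusted voters. The main theorem of [1] says that this process converges in the following sense: the differences between successive credibility vectors tend to zero, so the algorithm halts at every precision, and the iterates approach fixed points, which are stationary points of a constrained objective.

The proof in [1] expands the objective by Taylor's formula. It neglects the remainder for small steps and adds a line search to handle large ones, leaving open whether the line search can be omitted. The shortest alternative we know in the literature is the convexity argument for the generalized power method [6], which adapts to this algorithm.

In this paper we prove termination without the objective function. Apart from elementary algebra, the only fact needed is that a sum of products is largest when its factors are sorted in the same order.

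Section 2 fixes terminology and outlines the idea. Section 3 contains the algorithm and the proof. Section 4 examines two side remarks of [1]. Related work is discussed in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Definitions

An **election** is a choice from a finite list of **items**, such as the rating levels of one product.

The **credibility** of an item measures its support within its list.

The **trustworthiness** of a voter is the total credibility of the items she chose.

The **tally** of an item is the sum of the weights of its voters. The weight of a voter is a nondecreasing function $f$ of her trustworthiness.

### 2.2 Method Overview

The squared length of a step is at most a constant times a sum with one term per voter: her current weight times the change in her trustworthiness. We add these terms over time for a single voter. The total stays bounded, however long the algorithm runs, because of the following classical fact [5, Theorem 368].

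**Rearrangement inequality.** *If $f$ is nondecreasing and $y_0,\dots,y_P$ is a reordering of $x_0,\dots,x_P$, then*

$$\sum_{p=0}^{P} f(x_p)\,y_p\le\sum_{p=0}^{P} f(x_p)\,x_p .$$

*Proof.* Relabel so that $x_0\le\dots\le x_P$. If $y_p>y_{p+1}$, exchanging them adds $(f(x_{p+1})-f(x_p))(y_p-y_{p+1})\ge0$ to the left side. Finitely many such exchanges sort $y$ into $x$. ∎

## 3. Rating-through-Voting

### 3.1 Basic Concepts and Notation

**Setup:** There are $N$ voters and $L$ lists, each with at most $n$ items. A voter chooses at most one item from each list. Every list receives at least one vote, since otherwise the algorithm is undefined.

- We write $r\to li$ if voter $r$ chose item $i$ on list $l$.
- A vector $\rho=(\rho_{li})$ has one coordinate per item, and $\rho_l$ is its part belonging to list $l$. All norms are Euclidean.
- $\mathcal C$ is the set of nonnegative vectors $\rho$ which vanish on items without votes and satisfy $\|\rho_l\|=1$ for every $l$.
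- The weighting $f:[0,L]\to[0,\infty)$ is nondecreasing, with $f(x)>0$ for $x>0$. The algorithm of [1] uses $f(x)=x^\alpha$ with real $\alpha\ge1$.

### 3.2 Vote Aggregation Algorithm

Given credibilities $\rho\in\mathcal C$, the trustworthiness values, tallies and new credibilities are

$$T_r(\rho)=\sum_{l,i\,:\,r\to li}\rho_{li},\qquad s_{li}(\rho)=\sum_{r\,:\,r\to li}f(T_r(\rho)),\qquad \rho^*_l=\frac{s_l(\rho)}{\|s_l(\rho)\|}.$$

Note that $0\le T_r(\rho)\le L$.

> **Algorithm 1** (from [1]).
>
> **Initialization:** Fix $\varepsilon>0$. Let $\rho^{(0)}_l$ be the vector of vote counts on list $l$, scaled to unit length.
>
> **Repeat:** $\rho^{(p+1)}=(\rho^{(p)})^*$
>
> **until:** $\|\rho^{(p+1)}-\rho^{(p)}\|<\varepsilon$.

The denominators cannot be small. The unit vector $\rho_l$ has a coordinate of size at least $1/\sqrt n$. Some voter chose that item, and her trustworthiness is at least $1/\sqrt n$. Hence

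$$\|s_l(\rho)\|\ge\kappa:=f(1/\sqrt n)>0. \tag{1}$$

So $\rho\mapsto\rho^*$ is a well-defined map of $\mathcal C$ into itself. Below, $\rho^{(0)},\rho^{(1)},\dots$ denotes the infinite sequence in $\mathcal C$ obtained by ignoring the stopping test.

### 3.3 Convergence Proof

For $f(x)=x^\alpha$, the output is characterized in [1] by the objective and Lagrangian

$$F(\rho)=\sum_r|T_r(\rho)|^{\alpha+1},\qquad \Phi(\rho,\lambda)=F(\rho)-\sum_l\lambda_l\bigl(\|\rho_l\|^2-1\bigr).$$

They enter only in the last part of the theorem.

**Theorem.**

1. *The iterates satisfy*
$$\sum_{p=0}^{\infty}\|\rho^{(p+1)}-\rho^{(p)}\|^2\le B:=\frac{2NL\,f(L)}{f(1/\sqrt n)} .$$
*In particular, the steps tend to zero, and Algorithm 1 halts within $\lfloor B/\varepsilon^2\rfloor+1$ iterations.*
2. *If $f$ is continuous, then $\rho\mapsto\rho^*$ has a fixed point, every accumulation point of the iterates is fixed, and the distance from $\rho^{(p)}$ to the set of fixed points tends to zero.*
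3. *If $f(x)=x^\alpha$, then $\sigma\in\mathcal C$ is fixed if and only if $(\sigma,\lambda)$ is a stationary point of $\Phi$ for some $\lambda$.*

*Proof of part 1.* Unit vectors $u,v$ satisfy $\|v-u\|^2=2\,v\cdot(v-u)$. Take $u=\rho_l$ and $v=\rho_l^*$, multiply by $\|s_l(\rho)\|\ge\kappa$, and add over the lists. Grouping the votes by voter gives

$$\frac\kappa2\,\|\rho^*-\rho\|^2\;\le\;\sum_{l,i}s_{li}(\rho)\,(\rho^*_{li}-\rho_{li})\;=\;\sum_r f(T_r(\rho))\,\bigl(T_r(\rho^*)-T_r(\rho)\bigr). \tag{2}$$

Add (2) over $\rho=\rho^{(0)},\dots,\rho^{(P-1)}$. Fix a voter $r$ and let $x_p=T_r(\rho^{(p)})$ be her history. The rearrangement inequality, with $y=(x_1,\dots,x_P,x_0)$, bounds her contribution to the right side:

$$\sum_{p=0}^{P-1}f(x_p)(x_{p+1}-x_p)\;\le\; f(x_P)(x_P-x_0)\;\le\; L f(L). \tag{3}$$

There are $N$ voters, so the first $P$ squared steps add up to at most $2NLf(L)/\kappa=B$, for every $P$. If none of these steps is shorter than $\varepsilon$, then $P\varepsilon^2\le B$. ∎

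*Proof of part 2.* By (1), the map $\rho\mapsto\rho^*$ is continuous on $\mathcal C$. If a subsequence of the iterates tends to $\sigma$, the corresponding steps tend to $\sigma^*-\sigma$, which is zero by part 1. Since $\mathcal C$ is compact, every subsequence of the iterates has an accumulation point. This gives the other two assertions. ∎

*Proof of part 3.* For $\sigma\in\mathcal C$, stationarity means that $(\alpha+1)\,s_l(\sigma)=2\lambda_l\sigma_l$ for all $l$. The vector $s_l(\sigma)$ is nonnegative and nonzero, and $\sigma_l$ is a nonnegative unit vector. So such a $\lambda_l$ exists exactly when $\sigma_l=s_l(\sigma)/\|s_l(\sigma)\|$. ∎

### 3.4 The Line Search

The theorem concerns the unmodified algorithm. It also covers the modified algorithm of [1], because the two produce the same iterates.

Let $f(x)=x^\alpha$ and $h=\rho^*-\rho$. The modification shortens a step only if the derivative of $t\mapsto F(\rho+th)$ vanishes somewhere in $(0,1)$. For $0\le t\le 1$ the vector $\rho+th$ is nonnegative, and

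$$\frac1{\alpha+1}\,\frac{d}{dt}F(\rho+th)=\sum_r f\bigl(T_r(\rho)+t\,T_r(h)\bigr)\,T_r(h)\;\ge\;\sum_r f(T_r(\rho))\,T_r(h)\;\ge\;\frac\kappa2\|h\|^2 .$$

The first inequality holds term by term, for either sign of $T_r(h)$, because $f$ is nondecreasing. The second is (2).

Thus the line search is not activated when $h\ne0$. When $h=0$, both algorithms stay at $\rho$. This settles the question left open in [1]. It also shows that $F$ strictly increases at every nonzero step.

## 4. Discussion

Two further remarks are made in [1] without proof. Section 3 does not depend on either.

### 4.1 Local Maxima

The fixed point being approached is said in [1] to be a constrained local maximum of $F$. This can fail. Take $\alpha=2$ and one list with two items, each chosen by one voter. Then $\rho^{(0)}=(1,1)/\sqrt2$ is already fixed. With $z=\rho_{11}^2$, the objective on $\mathcal C$ is $z^{3/2}+(1-z)^{3/2}$, which has a strict *minimum* at $z=1/2$. So stationarity in the theorem cannot be strengthened to local maximality.

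### 4.2 Other Weighting Functions

Termination is also asserted in [1] for every strictly increasing, twice continuously differentiable $f$. For nonnegative weights, part 1 of the theorem proves this with no smoothness assumption. Read literally, the remark also allows negative weights. Then (1) can fail, and the algorithm may divide by zero. For completeness we show that this is the only obstacle.

**Proposition.** *Let $f:[-L,L]\to\mathbb R$ be continuous and strictly increasing. If all iterates are defined, then the steps tend to zero.*

*Proof.* The function $D(a,b)=\int_a^b(f(x)-f(a))\,dx$ is continuous and nonnegative, and it vanishes only when $a=b$. Inequality (2) still holds with $0$ in place of $\kappa$. Hence

$$\sum_{p<P}\sum_r D\bigl(T_r(\rho^{(p)}),T_r(\rho^{(p+1)})\bigr)\le\sum_r\int_{T_r(\rho^{(0)})}^{T_r(\rho^{(P)})}f(x)\,dx\le 2NL\max|f| ,$$

and the terms on the left tend to zero.

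Suppose the steps do not tend to zero. Along a subsequence, $\rho^{(p)}\to u$ and $\rho^{(p+1)}\to v$ with $h=v-u\ne0$. Then $D(T_r(u),T_r(v))=0$, so $T_r(h)=0$ for every $r$. For every $p$ we therefore have

$$0=\sum_r f(T_r(\rho^{(p)}))\,T_r(h)=\sum_{l\,:\,h_l\neq0}\|s_l(\rho^{(p)})\|\;\rho_l^{(p+1)}\cdot h_l .$$

Along the subsequence, $\rho^{(p+1)}_l\cdot h_l\to v_l\cdot h_l=\|h_l\|^2/2$. So every term of the last, nonempty sum is eventually positive, a contradiction. ∎

## 5. Related Work

The algorithm, the convergence statement and the Lagrangian characterization are due to Allahbakhsh and Ignjatovic [1], who credit de Kerchove and Van Dooren [3] for their proof technique. The unit-vector identity behind (2) also appears in [1], where it is derived trigonometrically. The argument there bounds the norm of the whole gradient from below, whereas a bound for each list is required. Inequality (1) supplies it.

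The closest short proof is that of Journée, Nesterov, Richtárik and Sepulchre [6, Section 3.2] for maximizing a convex function on a compact set. Related ascent arguments were given by Boyd [2] for matrix norms, by Kofidis and Regalia [7] for tensors, and by Tenenhaus, Tenenhaus and Groenen [13] for blocks of unit vectors. Theorem 4 of [6] bounds the sum of squared steps under a strong convexity hypothesis. That hypothesis need not hold here, but the proof adapts list by list.

The adapted proof needs (1) and the unit-vector estimate, as ours does. In addition, one must introduce $F$, differentiate it to recognize the tallies as a multiple of its gradient, establish its convexity, apply the supporting hyperplane inequality, and bound $F$ on $\mathcal C$. We replace these steps by the regrouping in (2) and the single scalar inequality (3), whose proof is a sorting argument. The price is a constant: for $f(x)=x^\alpha$, the convexity route gives $B/(\alpha+1)$ in place of $B$.

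The idea of summing over time for each participant comes from the study of periods in threshold and opinion dynamics, by Goles and Olivos [4] and by Poljak and Sůra [10]. The first inequality of (3) says that $f$ is *cyclically monotone*. Poljak and Turzík [11] used this property to bound periods of discrete systems. Pelant, Poljak and Turzík [9] studied the limit behaviour of trajectories built from cyclically monotone maps. By Rockafellar's theorem [12, Theorem 24.8], such maps are selections of subgradients of convex functions. This explains why the convexity proof and ours both succeed, although ours does not use the correspondence. We claim no novelty for these principles. Our contribution is the direct reduction of the voting theorem to the rearrangement inequality, together with the complements in Sections 3.4 and 4.

Convergence of the entire infinite sequence to a single point is a stronger property. For related iterations it is obtained from the Łojasiewicz inequality; see, for example, Li and Zhang [8]. It is not proved in [1], which defines convergence by the stopping test, and we do not claim it here.

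## 6. Conclusion

The voting algorithm of [1] terminates because each squared step is bounded by a sum of contributions from the voters, and rearrangement bounds each voter's total contribution. This proves the convergence theorem for the algorithm as originally stated, for all voting patterns and all $\alpha\ge1$, with at most $2NL^{\alpha+1}n^{\alpha/2}\varepsilon^{-2}+1$ iterations. The same proof of termination applies unchanged to capped or stepwise weightings of trust.
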